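# An augmented Lagrangian strategy with memory and an enhanced sequential optimality condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Augmented Lagrangian methods are known to reach positive complementary approximate KKT (PCAKKT) points, under a Łojasiewicz-type inequality or when their parameters behave well. Such points may admit feasible descent directions, even for quadratic data. We study a strictly stronger necessary condition, called EAKKT, which requires stationarity and descent for a whole prescribed family of penalty functions. The set of EAKKT points need not be closed, so the usual stopping tests cannot describe it.

We propose a safeguarded augmented Lagrangian method that restarts its penalty parameter, stores its iterates and uses a monotone first-order inner solver. Suppose that the data are continuously differentiable, the objective is bounded below and the iterates are bounded. Then either the method approaches infeasible stationary points of the infeasibility measure, or it accepts infinitely many iterates. In the second case all accumulation points of the accepted iterates are PCAKKT, and those of least objective value, which exist, are EAKKT. No constraint qualification or Łojasiewicz inequality is needed for this. If the constraints are analytic or semialgebraic, all these accumulation points are EAKKT.

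For the family of penalties attached to the faces of the feasible set, the companion constraint qualification is strictly weaker than PCAKKT-regularity and than the error bound condition, and it does not imply Abadie's condition. Another countable family covers, at the same point, all smooth penalty functions of the constraint values.

**Keywords:** Nonlinear optimization, augmented Lagrangian methods, sequential optimality conditions, enhanced Fritz John conditions, B-stationarity.

**AMS subject classifications:** 90C46, 90C30, 65K05

## 1 Introduction

We consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$.

Minimizers of (NLP) may violate the Karush–Kuhn–Tucker (KKT) conditions. For this reason, convergence theorems are often stated through *sequential optimality conditions*, which hold at minimizers without any constraint qualification (CQ). The basic one is the approximate KKT (AKKT) condition [4]. Its complementary version, CAKKT [7], controls the products of multipliers and constraints, and its positive version, PAKKT [3], controls their signs.

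Andreani, Cárdenas, Ramos, Ribeiro and Secchin [1] required both properties from a single sequence and obtained the PCAKKT condition. They showed that feasible limits of the safeguarded Powell–Hestenes–Rockafellar (PHR) method [2] are PCAKKT under a generalized Łojasiewicz (GL) inequality [1, Theorem 6]. Their main result [1, Theorem 7] concerns a primal-dual method and does not use this inequality. It states that accumulation points of the successful iterates are PCAKKT. If there are finitely many such iterates, feasible accumulation points are PCAKKT provided that one of the two penalty parameters stays bounded. Otherwise a weaker condition is obtained.

Later work gives CAKKT points for several other methods under analytic constraints [21], bounded multipliers and KKT points under the error bound condition [5, 17], and AKKT points with growing safeguards [10]. None of these results excludes the origin in the following problem, taken from the introduction of [1]:

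$$\text{minimize } (x_1-1)^2+(x_2-1)^2\quad\text{subject to}\quad -x_1\le0,\ \ -x_2\le0,\ \ x_1x_2\le0. \tag{1}$$

The origin is a strict local maximizer. Yet it is a PCAKKT point, and the error bound fails there.

Sharper stopping tests face a general obstacle. Suppose that a condition asks only that a feasible $x^*$ be a limit of points passing a test with tolerances tending to zero, where the test does not mention $x^*$. By a diagonal argument, the condition defines a closed set. If it is necessary for optimality, it therefore accepts every limit of local minimizers, including limits that have feasible descent directions. A related phenomenon is called an apocalypse in [18].

Methods designed for complementarity constraints do avoid such points. Nurkanović and Leyffer [20] obtain B-stationarity under a Mangasarian–Fromovitz-type CQ at all feasible points. Birgin and Martínez [12] obtain it under a linear independence CQ at the limit, and show that a Mangasarian–Fromovitz-type CQ is not enough for their method.

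Here we treat general constraints and assume no CQ. Our starting point is the penalty proof of the multiplier rule, due to McShane [19] and used by Bertsekas and Ozdaglar [9] for the enhanced Fritz John conditions. That proof yields more than PCAKKT, and it works for any penalty function. We call its full conclusion, for a family of penalty functions, the *enhanced approximate KKT* (EAKKT) condition.

The proof relies on $x^*$ being a minimizer, which a limit of a local method need not be. We show that it is enough for $x^*$ to be the best feasible point in the closure of the set *visited* by the method, provided that every penalty subproblem is solved again and again from points near $x^*$. Our algorithm is built to produce such points. It lowers the penalty parameter, as was done for another purpose in [11], and it compares subproblem solutions with earlier points, as in [16].

### 1.1 Contributions and organization

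- In Section 2, *we define EAKKT and show that it is strictly stronger than PCAKKT.* We also find the weakest CQ under which it implies KKT, for countable families. For the family attached to the faces of the feasible set, this CQ is strictly weaker than PCAKKT-regularity and than the error bound.

- In Section 3, *we give an augmented Lagrangian method that reaches EAKKT points* (Theorem 5). We assume that $f$ is bounded below and that the iterates are bounded. Whenever the iterates approach feasibility along a subsequence, the accumulation points of least objective value of the accepted iterates are EAKKT, and the other ones are PCAKKT. All of them are EAKKT under a Kurdyka–Łojasiewicz inequality.

Thus we strengthen the conclusion of [1, Theorem 7], and its exceptional case disappears. In exchange, we use a different algorithm, which requires descent from the inner solver and solves more subproblems, and we make the two boundedness assumptions above. Section 4 contains our conclusions.

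### 1.2 Notation and terminology

The norm is Euclidean, $z_+$ is the componentwise positive part, and $L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$. We write $c=(h,g)$, and the columns of $\nabla c$ are the constraint gradients. The feasible set is $F$, and $I(x)=\{j\mid g_j(x)=0\}$.

For $J\subset\{1,\dots,p\}$, we call $F_J=\{x\in F\mid g_j(x)=0,\ j\in J\}$ a *face* of $F$. Its residual $v_J(x)\in\mathbb R^{m+p}$ has components $h_i(x)$ for all $i$, $g_j(x)$ for $j\in J$, and $g_j(x)_+$ for $j\notin J$. We put

$$\Phi_J=\tfrac12\|v_J\|^2,\qquad \Phi=\Phi_\emptyset=\tfrac12\|h\|^2+\tfrac12\|g_+\|^2 ,$$

so that $\nabla\Phi_J=\nabla c\,v_J$. For feasible $x^*$ and $J\subset I(x^*)$, let

$$K_J(x^*)=\{\nabla h(x^*)\lambda+\nabla g(x^*)\mu\mid \mu_j\ge0\text{ for } j\notin J,\ \ \mu_j=0\text{ for } j\notin I(x^*)\},$$

and $K=K_\emptyset$. The KKT conditions read $-\nabla f(x^*)\in K(x^*)$.

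We denote by $T_A(x^*)$ the Bouligand tangent cone to a set $A$, and by $^\circ$ the polar. One always has $K_J(x^*)\subset T_{F_J}(x^*)^\circ$. A point $x^*\in F$ is *B-stationary* if $-\nabla f(x^*)\in T_F(x^*)^\circ$. Guignard's CQ is $T_F(x^*)^\circ=K(x^*)$, and Abadie's CQ is $T_F(x^*)=K(x^*)^\circ$.

The *error bound* holds for $F_J$ at $x^*\in F_J$ if, for some $\kappa>0$, $\operatorname{dist}(x,F_J)\le\kappa\|v_J(x)\|$ for all $x$ near $x^*$. For $J=\emptyset$ this is the usual error bound condition.

## 2 An enhanced sequential optimality condition

We first show that the condition is necessary and compare it with PCAKKT. We then determine when it implies KKT.

### 2.1 The condition and its relation to PCAKKT

**Definition 1** ([1]). A feasible $x^*$ is a *PCAKKT point* if there are $x^k\to x^*$, $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^p_+$ such that

$$\nabla_xL(x^k,\lambda^k,\mu^k)\to0,\qquad \sum_i|\lambda_i^kh_i(x^k)|+\sum_j|\mu_j^kg_j(x^k)|\to0, \tag{2a}$$

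and, with $\delta_k=\|(1,\lambda^k,\mu^k)\|_\infty$,

$$\lambda_i^kh_i(x^k)>0\ \text{ if }\lim_k\frac{|\lambda_i^k|}{\delta_k}>0,\qquad \mu_j^kg_j(x^k)>0\ \text{ if }\lim_k\frac{\mu_j^k}{\delta_k}>0. \tag{2b}$$

We use two facts from [1]. Every KKT point is PCAKKT [1, Theorem 2]. The CQ called *PCAKKT-regularity* holds at $x^*$ if and only if, for every $C^1$ objective, PCAKKT at $x^*$ implies KKT at $x^*$ [1, Theorem 4].

By a *penalty function* we mean a $C^1$ function $\Psi:\mathbb R^n\to[0,\infty)$ all of whose zeros are feasible. It need not vanish on the whole of $F$, and it may have no zeros. Note that $\nabla\Psi=0$ at every zero of $\Psi$. A *family* is a set of penalty functions that contains $\Phi$.

**Definition 2.** Let $\Psi$ be a penalty function with $\Psi(x^*)=0$. The point $x^*$ is *$\Psi$-stationary* if there are $y^k\to x^*$ and positive $t_k\to\infty$ such that, for all $k$,

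$$\nabla f(y^k)+t_k\nabla\Psi(y^k)+2(y^k-x^*)=0, \tag{3a}$$

$$f(y^k)+t_k\Psi(y^k)+\|y^k-x^*\|^2\le f(x^*). \tag{3b}$$

Given a family $\mathcal P$, a feasible $x^*$ is an *EAKKT($\mathcal P$) point* if it is $\Psi$-stationary for every $\Psi\in\mathcal P$ that vanishes at $x^*$.

Three nested families are of particular interest:

- $\mathcal P_0=\{\Phi\}$;
- $\mathcal P_{\rm face}=\{\Phi_J\mid J\subset\{1,\dots,p\}\}$;
- $\mathcal P_{\rm all}$, the set of all penalty functions of the form $\psi\circ c$, with $\psi:\mathbb R^{m+p}\to[0,\infty)$ of class $C^1$.

A larger family gives a stronger condition. The next proof is the classical one [9, 19].

**Theorem 1.** *Every local minimizer of (NLP) is EAKKT($\mathcal P$), for every family $\mathcal P$.*

*Proof.* Let $x^*$ minimize $f$ on $F\cap B$, where $B$ is a closed ball centered at $x^*$, and let $\Psi\in\mathcal P$ vanish at $x^*$. Let $y^k$ minimize $f+k\Psi+\|\cdot-x^*\|^2$ on $B$. Then (3b) holds with $t_k=k$. Any accumulation point $\bar y$ therefore satisfies $\Psi(\bar y)=0$ and $f(\bar y)+\|\bar y-x^*\|^2\le f(x^*)$. Since $\bar y\in F\cap B$, we get $\bar y=x^*$. So $y^k\to x^*$, and (3a) holds once $y^k$ is interior to $B$. ∎

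To extract the first-order content of (3), let $N_\Psi(x^*)$ be the set of $w\in\mathbb R^n$ for which there are $y^k\to x^*$, positive $t_k\to\infty$ and nonnegative $e_k\to0$ with

$$t_k\nabla\Psi(y^k)\to w,\qquad t_k\Psi(y^k)\le w^T(y^k-x^*)+e_k\|y^k-x^*\|. \tag{4}$$

This set does not depend on $f$. The inequality restricts the directions of approach to $x^*$, in the spirit of the directional conditions of [8].

**Theorem 2.** *Let $x^*$ be feasible.*

*(a) If $x^*$ is $\Psi$-stationary, then $-\nabla f(x^*)\in N_\Psi(x^*)$.*

*(b) If $-\nabla f(x^*)\in N_\Phi(x^*)$, then $x^*$ is PCAKKT.*

*In particular, EAKKT($\mathcal P$) implies PCAKKT for every family $\mathcal P$.*

*Proof.* Put $w=-\nabla f(x^*)$.

(a) Equation (3a) gives $t_k\nabla\Psi(y^k)\to w$. Inequality (3b) gives
$$t_k\Psi(y^k)\le f(x^*)-f(y^k)=w^T(y^k-x^*)+o(\|y^k-x^*\|).$$

(b) Take sequences as in (4) and set $\lambda^k=t_kh(y^k)$, $\mu^k=t_kg(y^k)_+$. Then $\nabla_xL(y^k,\lambda^k,\mu^k)=\nabla f(y^k)+t_k\nabla\Phi(y^k)\to0$. The sum in (2a) equals $2t_k\Phi(y^k)$, which tends to zero. Every nonzero multiplier has a positive product with its constraint, so (2b) holds for large $k$. ∎

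With these multipliers, (3b) also gives $f(y^k)<f(x^*)$ whenever $(\lambda^k,\mu^k)\ne0$. This is the decrease of the objective that appears in the enhanced Fritz John conditions [9] and is absent from PCAKKT.

**Example 1** (PCAKKT does not imply EAKKT($\mathcal P_0$)). Take the constraints of (1) and $f(x)=(x_2-1)^2$. The origin is PCAKKT, with $x^k=(1/k,1/k^2)$ and $\mu^k=(0,0,2k)$. For $\Psi=\Phi$ and $x^*=0$, equation (3a) reads

$$t\,[(y_1y_2)_+y_2-(-y_1)_+]+2y_1=0,\qquad t\,[(y_1y_2)_+y_1-(-y_2)_+]=2-4y_2 .$$

If $y_2<1/2$, the second equation forces $y_1>0$ and $y_2>0$, and then the first one fails. So the origin is not EAKKT for any family.

Every point $(a,0)$ with $a>0$ is a local minimizer. Hence the set of EAKKT points is not closed, and no necessary condition that defines a closed set can imply EAKKT.

### 2.2 Strength of the condition

Following the approach of [6], we look for the weakest CQ that turns EAKKT into KKT.

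**Definition 3.** A feasible $x^*$ is *EAKKT($\mathcal P$)-regular* if

$$\bigcap\,\{N_\Psi(x^*)\mid \Psi\in\mathcal P,\ \Psi(x^*)=0\}\ \subset\ K(x^*).$$

**Theorem 3.** *An EAKKT($\mathcal P$) point that is EAKKT($\mathcal P$)-regular is KKT. Conversely, let $\mathcal P$ be finite or countable and let $x^*$ be feasible. If EAKKT($\mathcal P$) at $x^*$ implies KKT at $x^*$ for every $C^1$ objective, then $x^*$ is EAKKT($\mathcal P$)-regular.*

*Proof.* The first statement follows from Theorem 2(a).

For the converse, let $w$ lie in the intersection. We may assume $w\ne0$. Then the sequences in (4) have $y^k\ne x^*$ for large $k$. List the members of $\mathcal P$ that vanish at $x^*$ as $\Psi^{(1)},\Psi^{(2)},\dots$, repeating each one infinitely often. Choose recursively $y^k$ and $t_k\ge k$ such that $r_k=\|y^k-x^*\|$ satisfies $0<r_{k+1}\le r_k/4$ and

$$\|t_k\nabla\Psi^{(k)}(y^k)-w\|\le 1/k,\qquad t_k\Psi^{(k)}(y^k)\le w^T(y^k-x^*)+r_k/k .$$

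Put $a_k=-r_k/k-r_k^2$ and $b^k=w-t_k\nabla\Psi^{(k)}(y^k)-2(y^k-x^*)$. Then $a_k/r_k\to0$ and $b^k\to0$. Let $\chi$ be a smooth function that equals $1$ near $0$ and is supported in the open ball of radius $1/2$. Define

$$R(x)=\sum_k\chi\Big(\frac{x-y^k}{r_k}\Big)\big(a_k+(b^k)^T(x-y^k)\big).$$

The $k$th term is supported in the annulus $r_k/2<\|x-x^*\|<3r_k/2$, and these annuli are disjoint. On the $k$th annulus, both $|R|/r_k$ and $\|\nabla R\|$ are bounded by a constant times $|a_k|/r_k+\|b^k\|$. Hence $R$ is $C^1$, with $R(x^*)=0$ and $\nabla R(x^*)=0$.

Let $f(x)=-w^T(x-x^*)+R(x)$. Since $R(y^k)=a_k$ and $\nabla R(y^k)=b^k$, relations (3) hold at $(y^k,t_k)$ for $\Psi^{(k)}$. So $x^*$ is EAKKT($\mathcal P$) for this objective. It is therefore KKT, that is, $w\in K(x^*)$. ∎

By Theorems 1 and 3, EAKKT($\mathcal P$)-regularity is a CQ. To compare it with known ones, we say that the *facewise error bound* holds at $x^*$ if $F$ coincides near $x^*$ with a union of faces $F_J$, $J\subset I(x^*)$, each of which satisfies the error bound at $x^*$.

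**Theorem 4.** *Let $x^*$ be feasible.*

*(a) If $J\subset I(x^*)$ and the error bound holds for $F_J$ at $x^*$, then $N_{\Phi_J}(x^*)\subset K_J(x^*)$.*

*(b) PCAKKT-regularity and the error bound condition each imply EAKKT($\mathcal P$)-regularity, for every family $\mathcal P$.*

*(c) Suppose that the facewise error bound holds at $x^*$. Then EAKKT($\mathcal P_{\rm face}$) at $x^*$ implies B-stationarity, and Guignard's CQ at $x^*$ implies EAKKT($\mathcal P_{\rm face}$)-regularity.*

*Proof.* (a) We pass from the error bound to a gradient inequality, an idea used in [5]. Let $w\in N_{\Phi_J}(x^*)$, with sequences as in (4). Put $v^k=v_J(y^k)$, and let $\bar y^k$ be a point of $F_J$ nearest to $y^k$. For large $k$,

$$\|y^k-\bar y^k\|\le\kappa\|v^k\|,\qquad (v^k)^Tc(y^k)=\|v^k\|^2,\qquad (v^k)^Tc(\bar y^k)\le0 .$$

Since $c$ is $C^1$ and both $y^k$ and $\bar y^k$ tend to $x^*$,

$$\|v^k\|^2\le (v^k)^T\big(c(y^k)-c(\bar y^k)\big)=\nabla\Phi_J(y^k)^T(y^k-\bar y^k)+o(\|v^k\|^2).$$

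Thus $\|v^k\|\le2\kappa\|\nabla\Phi_J(y^k)\|$ for large $k$, and $\{t_kv^k\}$ is bounded. Any accumulation point $(\lambda,\mu)$ of this sequence satisfies $w=\nabla h(x^*)\lambda+\nabla g(x^*)\mu$, with $\mu_j\ge0$ for $j\notin J$ and $\mu_j=0$ for $j\notin I(x^*)$.

(b) It suffices to show that $N_\Phi(x^*)\subset K(x^*)$. Under the error bound, this is (a) with $J=\emptyset$. Under PCAKKT-regularity, take $w\in N_\Phi(x^*)$ and $f(x)=-w^Tx$. By Theorem 2(b), $x^*$ is PCAKKT, hence KKT, so $w\in K(x^*)$.

(c) Let $J$ range over the faces in the union. The tangent cone to a finite union is the union of the tangent cones. So, by (a),

$$\bigcap_JN_{\Phi_J}(x^*)\subset\bigcap_JK_J(x^*)\subset\bigcap_JT_{F_J}(x^*)^\circ=T_F(x^*)^\circ .$$

The first claim follows from Theorem 2(a), and the second from Definition 3. ∎

Item (c) applies to complementarity constraints written as $G_i\ge0$, $H_i\ge0$, $G_iH_i\le0$. A *branch* at $x^*$ is obtained by deleting the products and, for each $i$, imposing equality on one of $G_i,H_i$ that vanishes at $x^*$ (see [22]). The feasible sets of the branches are faces, and they cover $F$ near $x^*$. The residual of a branch is at most that of its face in norm. So the facewise error bound holds whenever every branch has an error bound, for instance when every branch is affine or satisfies the Mangasarian–Fromovitz CQ.

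**Example 2.** Problem (1) has affine branches. By Theorems 1 and 4(c), its EAKKT($\mathcal P_{\rm face}$) points are exactly its two minimizers $(1,0)$ and $(0,1)$.

The origin is EAKKT($\mathcal P_0$), and hence PCAKKT. Indeed, for $0<a<1/2$, the choice $y=(a,a)$, $t=(2-4a)/a^3$ satisfies (3a), and the left side of (3b) equals $2-3a+2a^2<2$. So enlarging the family strictly strengthens the condition.

At the origin, $T_F$ is the union of the two nonnegative half-axes and $K=-\mathbb R^2_+$. Thus Guignard's CQ holds, and with it EAKKT($\mathcal P_{\rm face}$)-regularity, while Abadie's CQ fails. PCAKKT-regularity fails because the origin is not KKT. The error bound fails because $\operatorname{dist}((a,a),F)=a$ and $\|v_\emptyset(a,a)\|=a^2$.

## 3 An augmented Lagrangian method with memory

The method uses the PHR function

$$L^{\rm PHR}_{\rho,\bar\lambda,\bar\mu}(x)=f(x)+\frac\rho2\Big\|h(x)+\frac{\bar\lambda}\rho\Big\|^2+\frac\rho2\Big\|\Big(g(x)+\frac{\bar\mu}\rho\Big)_+\Big\|^2 .$$

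It keeps a memory $S$ of all subproblem solutions and, for each tolerance $1/\ell$, an *incumbent* $z^\ell$ with objective value $f_\ell$.

---

**Algorithm 1** (Restarted PHR method with memory)

Let $\mathcal P=\{\Psi_1,\Psi_2,\dots\}$ be a finite or countable family, and let $\Lambda\subset\mathbb R^m\times\mathbb R^p_+$ be nonempty and bounded. Choose $\rho_1>0$, $\gamma>1$, $x^0\in\mathbb R^n$ and $\varepsilon_k\in(0,1]$ with $\varepsilon_k\to0$. Put $\rho_s=\gamma^{s-1}\rho_1$, $S=\{x^0\}$, $f_\ell=+\infty$ for all $\ell\ge1$, and $k=1$.

**Step 1 (Restarted run).** For $s=1,\dots,k$ in turn, choose $(\bar\lambda,\bar\mu)\in\Lambda$ and write $L_{k,s}=L^{\rm PHR}_{\rho_s,\bar\lambda,\bar\mu}$. Find $x^{k,s}$ such that

$$\|\nabla L_{k,s}(x^{k,s})\|\le\varepsilon_k,\qquad L_{k,s}(x^{k,s})\le\min_{z\in S}L_{k,s}(z), \tag{5}$$

and add it to $S$.

**Step 2 (Incumbents).** Call a pair $(\ell,s)$ with $1\le\ell\le s\le k$ *eligible* if

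$$\rho_s\Phi(x^{k,s})\le1/\ell,\qquad f(x^{k,s})\le f_\ell-1/\ell. \tag{6}$$

If there is no such pair, go to Step 4. Otherwise take an eligible pair $(\ell_k,s_k)$ with the smallest first entry. *Accept* $x^k:=x^{k,s_k}$, and set $z^{\ell_k}\leftarrow x^k$, $f_{\ell_k}\leftarrow f(x^k)$.

**Step 3 (Tests at the accepted point).** For each $\Psi_i\in\mathcal P$ with $i\le k$ and each $s\le k$ such that $\rho_s\Psi_i(x^k)\le1$, let $Q=f+\rho_s\Psi_i+\|\cdot-x^k\|^2$. Find $y$ such that

$$\|\nabla Q(y)\|\le\varepsilon_k,\qquad Q(y)\le Q(x^k), \tag{7}$$

and add it to $S$.

**Step 4.** Set $k\leftarrow k+1$ and go to Step 1.

---

We make three comments.

- If $f$ is bounded below, points satisfying (5) and (7) exist by Ekeland's principle. They are found by any monotone method that drives the gradient to zero, started at the best stored point in Step 1 and at $x^k$ in Step 3. No subproblem has to be solved to local or global optimality.

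- The multiplier estimates are free within $\Lambda$. In particular, the usual projected first-order update is allowed.

- Iteration $k$ solves at most $k+k\min\{k,|\mathcal P|\}$ smooth unconstrained subproblems. Every fixed penalty value is revisited infinitely often.

### 3.1 Global convergence analysis

**Assumption A.** The function $f$ is bounded below, and the set of all points ever stored in $S$ is bounded.

Let $M=\sup_\Lambda\|(\bar\lambda,\bar\mu)\|$. With the estimates $(\bar\lambda,\bar\mu)$ that define $L_{k,s}$, put
$$\pi(x)=\big(\bar\lambda+\rho_sh(x),\,(\bar\mu+\rho_sg(x))_+\big).$$
Then

$$\nabla L_{k,s}=\nabla f+\nabla c\,\pi,\qquad \|\pi-\rho_sv_\emptyset\|\le M. \tag{8}$$

Since $L_{k,s}-f=\|\pi\|^2/(2\rho_s)$, it follows that

$$\Big|\sqrt{L_{k,s}-f}-\sqrt{\rho_s\Phi}\,\Big|\le\beta_s:=M/\sqrt{2\rho_s}. \tag{9}$$

Assumption A holds if $f$ is bounded below and $\Phi$ has bounded sublevel sets. The latter is true when the constraints include bounds on all variables. Assumption A also holds if $f$ has bounded sublevel sets and $x^0$ is feasible. Indeed, (9) and $L_{k,s}(x^{k,s})\le L_{k,s}(x^0)$ bound $\Phi(x^{k,s})$ in the first case and $f(x^{k,s})$ in the second. The points of Step 3 satisfy $\|y-x^k\|^2\le f(x^k)+1-\inf f$.

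Assumption A is in force from now on. We denote by $\mathcal A$ the set of iterations in which a point is accepted, and by $X$ the closure of the set of all stored points, which is compact. We put $\Delta=\max_Xf-\min_Xf$ and $W_s=f+\rho_s\Phi$. When $X\cap F\neq\emptyset$, we also put

$$f^*=\min_{X\cap F}f,\qquad X^*=\{x\in X\cap F\mid f(x)=f^*\}.$$

#### 3.1.1 Auxiliary results

The first lemma removes the multiplier estimates from the analysis.

**Lemma 1.** *There is $C>0$ such that, for all $1\le s\le k$:*

*(a) $\rho_s\|\nabla\Phi(x^{k,s})\|\le C$;*

*(b) if $z$ was stored before $x^{k,s}$ was computed and $\rho_s\Phi(z)\le\gamma$, then $W_s(x^{k,s})\le W_s(z)+C\rho_s^{-1/2}$.*

*Proof.* By (5) and (8), the left side of (a) is at most $1+\max_X(\|\nabla f\|+M\|\nabla c\|)$.

For (b), write $x=x^{k,s}$ and $P=L_{k,s}-f$. By (9),
$$P(z)\le\rho_s\Phi(z)+2\beta_s\sqrt\gamma+\beta_s^2 .$$
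By (5), $f(x)+P(x)\le f(z)+P(z)$, so $P(x)\le D:=\Delta+(\sqrt\gamma+\beta_1)^2$. Using (9) again,
$$\rho_s\Phi(x)\le P(x)+2\beta_s\sqrt D+\beta_s^2 .$$
These inequalities give $W_s(x)\le W_s(z)+2\beta_s(\sqrt\gamma+\sqrt D+\beta_1)$. ∎

Next we show that, for fixed $s$, the points $x^{k,s}$ behave in the limit like approximate global minimizers of $W_s$ on $X$. This lets us use the classical comparison of consecutive penalty values [15].

**Lemma 2.** *If $X\cap F\ne\emptyset$, then*

$$\limsup_{k\to\infty}W_s(x^{k,s})\le f^*+C\rho_s^{-1/2}\ \text{ for every }s,\qquad \lim_{s\to\infty}\limsup_{k\to\infty}\rho_s\Phi(x^{k,s})=0 .$$

*Proof.* Fix $s$ and $\bar x\in X^*$. There are stored points $z$ arbitrarily close to $\bar x$. For these, $\rho_s\Phi(z)$ is arbitrarily close to $0$ and $W_s(z)$ is arbitrarily close to $f^*$. Each such $z$ belongs to $S$ for all large $k$, so Lemma 1(b) gives the first claim.

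Let $\theta_s=\min_XW_s\le f^*$, attained at $u^s$. Then $\Phi(u^s)\le\Delta/\rho_s$, so the accumulation points of $\{u^s\}$ lie in $X\cap F$. Since $\theta_s\ge f(u^s)$, we get $\theta_s\to f^*$. For $s\ge2$,

$$(1-1/\gamma)\,\rho_s\Phi(x^{k,s})=W_s(x^{k,s})-W_{s-1}(x^{k,s})\le W_s(x^{k,s})-\theta_{s-1}.$$

The upper limit in $k$ of the right side is at most $f^*-\theta_{s-1}+C\rho_s^{-1/2}$, which tends to zero. ∎

**Lemma 3.** *Each incumbent $z^\ell$ is assigned at most $1+\ell\Delta$ times. If $X\cap F=\emptyset$, then $\mathcal A$ is finite. Otherwise every $z^\ell$ is assigned at least once, and its final value $\hat z^\ell$ satisfies $f(\hat z^\ell)\le f^*+2/\ell$.*

*Proof.* Each assignment after the first lowers $f_\ell$ by at least $1/\ell$. This gives the bound.

If $X\cap F=\emptyset$, then $\min_X\Phi>0$. By (6), $1/\ell_k\ge\rho_1\min_X\Phi$ for $k\in\mathcal A$. So only finitely many labels $\ell_k$ occur, each finitely often.

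Now let $X\cap F\ne\emptyset$ and fix $\ell$. By Lemma 2, there is $s\ge\ell$ such that $\rho_s\Phi(x^{k,s})\le1/\ell$ and $f(x^{k,s})\le f^*+1/\ell$ for all large $k$. For large $k$, none of $z^1,\dots,z^\ell$ is assigned. Since Step 2 selects the smallest eligible label, $(\ell,s)$ is then not eligible. Hence $f_\ell<f(x^{k,s})+1/\ell\le f^*+2/\ell$. In particular $f_\ell$ is finite, so $z^\ell$ has been assigned. ∎

Thus $\mathcal A$ is infinite if and only if $X\cap F\ne\emptyset$. In that case, as $k\to\infty$ in $\mathcal A$,

$$s_k\ge\ell_k\to\infty,\qquad \rho_{s_k}\Phi(x^k)\to0. \tag{10}$$

In particular, all accumulation points of $\{x^k\}_{k\in\mathcal A}$ lie in $X\cap F$.

The next lemma repeats the proof of Theorem 1, with $X$ in place of the ball. We denote by $\overline{\mathcal P}$ the set of penalty functions that are limits of sequences in $\mathcal P$, with values and gradients converging uniformly on compact sets. Clearly $\mathcal P\subset\overline{\mathcal P}$.

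**Lemma 4.** *Let $\mathcal A$ be infinite. Every accumulation point $x^*$ of $\{x^k\}_{k\in\mathcal A}$ with $f(x^*)=f^*$ is EAKKT($\overline{\mathcal P}$).*

*Proof.* Call $y\in X$ a *witness* for $(\Psi,s)$ if

$$\nabla f(y)+\rho_s\nabla\Psi(y)+2(y-x^*)=0,$$
$$f(y)+\rho_s\Psi(y)+\|y-x^*\|^2\le f(x^*)+\rho_s\Psi(x^*).$$

First let $\Psi\in\mathcal P$ and $\rho_s\Psi(x^*)<1$. Along a subsequence with $x^k\to x^*$, Step 3 treats $(\Psi,s)$ for all large $k$. The resulting points lie in the compact set $X$. By (7), any of their accumulation points is a witness.

Next let $\Psi\in\overline{\mathcal P}$ with $\Psi(x^*)=0$, and fix $s$. Take $\Psi^{(i)}\in\mathcal P$ converging to $\Psi$. For large $i$ we have $\rho_s\Psi^{(i)}(x^*)<1$, so $(\Psi^{(i)},s)$ has a witness. By uniform convergence on $X$, any accumulation point of these witnesses is a witness $y^s$ for $(\Psi,s)$.

The pairs $(y^s,\rho_s)$ satisfy (3), and it remains to show that $y^s\to x^*$. Let $\bar y\in X$ be an accumulation point. From $\rho_s\Psi(y^s)\le\Delta$ we get $\Psi(\bar y)=0$. Hence $\bar y\in X\cap F$, and

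$$f^*+\|\bar y-x^*\|^2\le f(\bar y)+\|\bar y-x^*\|^2\le f(x^*)=f^* .$$

So $\bar y=x^*$. ∎

The last lemma gives a condition under which Lemma 4 applies to all accumulation points. The function $\Phi$ has the *Kurdyka–Łojasiewicz (KL) property* at a feasible point if there are an open neighborhood $U$ of that point, $\eta>0$, and a positive, nonincreasing, integrable function $\omega$ on $(0,\eta)$ such that

$$\omega(\Phi(x))\,\|\nabla\Phi(x)\|\ge1\qquad\text{for all }x\in U\text{ with }0<\Phi(x)<\eta. \tag{11}$$

In the usual formulation, $\omega$ is the derivative of a concave desingularizing function. This hypothesis is stronger than the GL inequality of [1, 7]. If $h$ and $g$ are analytic or semialgebraic, then $\Phi$ is continuous and subanalytic. In that case (11) holds at every feasible point with $\omega(u)=au^{-\theta}$, for some $a>0$ and $\theta\in[0,1)$ [13, Theorem 3.1].

**Lemma 5.** *If $\mathcal A$ is infinite and $\Phi$ has the KL property at every point of $X^*$, then $\lim_{k\in\mathcal A}f(x^k)=f^*$.*

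*Proof.* We first make (11) uniform, as in [14]. Cover the compact set $X^*$ by finitely many of the neighborhoods. Take their union $U$, the least $\eta$, and the sum $\omega$ of the corresponding functions. Then (11) holds for these data. By compactness, there is $\delta\in(0,\eta)$ such that every $x\in X$ with $f(x)\le f^*+\delta$ and $\Phi(x)\le\delta$ lies in $U$.

The set $\{u\in(0,\eta)\mid C\omega(u)\ge\rho_s\}$ is either empty or an interval with left endpoint $0$. Let $\sigma_s$ be its length. Since $\{\rho_s\}$ is geometric,

$$\sum_s\rho_s\sigma_s=\int_0^\eta\ \sum_{s:\ \rho_s\le C\omega(u)}\rho_s\ du\le\frac{\gamma C}{\gamma-1}\int_0^\eta\omega(u)\,du<\infty .$$

So the numbers $d_s=(\gamma-1)\rho_s\sigma_s+C\rho_{s+1}^{-1/2}$ are summable. Fix $\epsilon\in(0,\delta]$. Choose $r$ so large that

$$\rho_s\sigma_s\le1\ \text{ for all } s\ge r,\qquad \frac{\Delta+\delta}{\rho_r}\le\delta,\qquad C\rho_r^{-1/2}+\sum_{s\ge r}d_s<\epsilon .$$

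We claim that, for $r\le s<k$,

$$W_s(x^{k,s})\le f^*+\delta\quad\Longrightarrow\quad W_{s+1}(x^{k,s+1})\le W_s(x^{k,s})+d_s. \tag{12}$$

Indeed, let $x=x^{k,s}$ satisfy the inequality on the left. Then $f(x)\le f^*+\delta$ and $\Phi(x)\le(\Delta+\delta)/\rho_s\le\delta$, so $x\in U$. If $\Phi(x)>0$, then (11) and Lemma 1(a) give $C\omega(\Phi(x))\ge\rho_s$. Hence $\Phi(x)\le\sigma_s$ in all cases, and $\rho_{s+1}\Phi(x)\le\gamma$. Lemma 1(b) with $z=x$ yields

$$W_{s+1}(x^{k,s+1})\le W_s(x)+(\gamma-1)\rho_s\Phi(x)+C\rho_{s+1}^{-1/2}\le W_s(x)+d_s .$$

By Lemma 2, $W_r(x^{k,r})+\sum_{s\ge r}d_s\le f^*+\epsilon$ for all large $k$. For such $k$, induction on $s$ using (12) gives
$$f(x^{k,s})\le W_s(x^{k,s})\le f^*+\epsilon\qquad(r\le s\le k).$$
Since $s_k\to\infty$ and $\epsilon$ is arbitrary, $\limsup_{k\in\mathcal A}f(x^k)\le f^*$. The lower limit is at least $f^*$, because all accumulation points lie in $X\cap F$. ∎

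#### 3.1.2 Main convergence results

**Theorem 5.** *Let $f,h,g$ be $C^1$, let Algorithm 1 be run with a finite or countable family $\mathcal P$, and suppose that Assumption A holds.*

*(a) If $\mathcal A$ is finite, then $X\cap F=\emptyset$, and every accumulation point of $\{x^{k,k}\}$ is an infeasible stationary point of $\Phi$. This case cannot occur when $x^0$ is feasible.*

*(b) If $\mathcal A$ is infinite, let $\Omega$ be the nonempty compact set of accumulation points of $\{x^k\}_{k\in\mathcal A}$. Then:*

- *(b1) every point of $\Omega$ is feasible and PCAKKT;*
- *(b2) every minimizer of $f$ on $\Omega$ is EAKKT($\overline{\mathcal P}$), and every accumulation point of the final incumbents $\{\hat z^\ell\}$ is such a minimizer;*
- *(b3) if $\Phi$ has the KL property at every point of $X^*$, in particular if $h$ and $g$ are analytic or semialgebraic, then every point of $\Omega$ is EAKKT($\overline{\mathcal P}$).*

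*Proof.* Item (a). Lemma 3 gives $X\cap F=\emptyset$, and Lemma 1(a) gives $\nabla\Phi(x^{k,k})\to0$. The last claim holds because $x^0\in X$.

Item (b1). Let $x^k\to x^*$ along a subsequence of $\mathcal A$. By (10), $x^*$ is feasible. Let $(\lambda^k,\mu^k)=\pi(x^k)$ be the multipliers of the subproblem that produced $x^k$, and write $\rho=\rho_{s_k}$. By (5) and (8), $\nabla_xL(x^k,\lambda^k,\mu^k)\to0$.

We have $|\lambda_i^kh_i(x^k)|\le M|h_i(x^k)|+\rho h_i(x^k)^2$, and the analogous bound holds for $\mu^k_jg_j(x^k)$ when $g_j(x^k)\ge0$. If $g_j(x^k)<0$ and $\mu_j^k>0$, then $\mu_j^k\le M$ and $|g_j(x^k)|\le M/\rho$. So (10) implies (2a).

If the multipliers have a bounded subsequence, then $x^*$ is KKT, and hence PCAKKT by [1, Theorem 2]. Otherwise $\delta_k\to\infty$. A multiplier whose absolute value, divided by $\delta_k$, has a positive limit then exceeds $M$ in absolute value for large $k$. By the definition of $\pi$, its constraint is nonzero and has the same sign. This is (2b).

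Item (b2). The points $\hat z^\ell$ were accepted in distinct iterations, so their accumulation points belong to $\Omega$. Such points exist by compactness, and they satisfy $f\le f^*$ by Lemma 3. On the other hand, $f\ge f^*$ on $\Omega\subset X\cap F$. Thus $\min_\Omega f=f^*$, and Lemma 4 applies.

Item (b3). By Lemma 5, $f=f^*$ on $\Omega$. Apply Lemma 4. ∎

The consequences depend on the family that is used. Let $\mathcal P_{\rm poly}$ consist of $\Phi$ and of the functions $q(c(x))^2+a$, where $q$ is a polynomial with rational coefficients and $a$ is a positive rational. This family is countable.

**Corollary 1.** *Suppose that Assumption A holds and $\mathcal A$ is infinite. Let $x^*$ be a minimizer of $f$ on $\Omega$ or, under the hypothesis of (b3), any point of $\Omega$.*

*(a) If $x^*$ is EAKKT($\mathcal P$)-regular, then it is KKT.*

*(b) If $\mathcal P=\mathcal P_{\rm face}$ and the facewise error bound holds at $x^*$, then $x^*$ is B-stationary. It is KKT if Guignard's CQ also holds there.*

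*(c) If $\mathcal P=\mathcal P_{\rm poly}$, then $x^*$ is EAKKT($\mathcal P_{\rm all}$).*

*Proof.* Items (a) and (b) follow from Theorems 3, 4(c) and 5.

For (c), it suffices to show that $\mathcal P_{\rm all}\subset\overline{\mathcal P}_{\rm poly}$. Let $\psi\circ c\in\mathcal P_{\rm all}$ and let $N\ge1$ be an integer. The function $\sqrt{\psi+1/N}$ is $C^1$. By the Weierstrass theorem with derivatives, there is a rational polynomial $q_N$ such that $q_N^2$ is within $1/N$ of $\psi+1/N$, in value and gradient, on the ball of radius $N$. Then $(q_N\circ c)^2+1/N$ converges to $\psi\circ c$ in the required sense. ∎

For problem (1), we have $\nabla\Phi(x)^Tx\ge2\Phi(x)$, so case (a) of Theorem 5 cannot occur. Run the method with $\mathcal P_{\rm face}$ under Assumption A, which holds for every feasible $x^0$, including the origin. By Theorem 5(b3) and Example 2, every accumulation point of the accepted iterates is a global minimizer.

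For complementarity constraints, Corollary 1(b) needs only error bounds on the branches at the limit point. This is weaker than the CQs in [12, 20], and the method is not told which constraints are complementary. On the other hand, those methods need neither the KL property nor a selection among accumulation points, and $\mathcal P_{\rm face}$ may have $2^p$ members.

## 4 Conclusions

The EAKKT condition is strictly stronger than PCAKKT and is not implied by any necessary condition that defines a closed set. We have shown that an augmented Lagrangian method with a monotone first-order inner solver can nevertheless reach it. When the objective is bounded below, every bounded run that approaches feasibility has an accumulation point that satisfies the condition for all the prescribed penalty functions at once. The constraints only need to be $C^1$.

Two limitations remain. First, without the KL property we prove EAKKT only for the accumulation points of least objective value, and we have no finite test that tells whether an incumbent is final. Second, the results are asymptotic: the method drives the penalty parameter to infinity, and we give no complexity bound or numerical evidence. The family $\mathcal P_{\rm poly}$, in particular, is of theoretical interest only. Selecting a few penalty functions adaptively is a natural next step.
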